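# The Price of Missing Labels in LDA With Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—L1-norm principal component analysis (L1-PCA) of whitened data is known to reproduce Fisher's linear discriminant analysis (LDA) without labels for suitable Gaussian mixtures. We determine how far any unsupervised method can go when the classes are only assumed to be log-concave. Projections are scored by their within-class fraction of variance, and all criteria are optimized globally at the population level. With $c$ classes and one direction, the smallest worst-case loss with respect to LDA is a factor of exactly $c^2$. With $q<c$ directions, it is of order $(c/q)^2$ per direction. For two equiprobable classes, L1-PCA of whitened data attains the optimal factor. It correlates with LDA whenever the squared Mahalanobis distance exceeds 12, whereas at 12 or below no method beats a random guess in the worst case. No L$r$-norm with $1<r<\infty$ reaches this threshold.**

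***Index Terms*—Linear discriminant analysis, L1-norm, log-concave distributions, lower bounds, quantization.**

## I. Introduction

Fisher's linear discriminant analysis (LDA) uses labelled data to find the projections in which the classes overlap least. Martín-Clemente and Zarzoso [1] showed that the labels are sometimes dispensable. They applied L1-norm principal component analysis (L1-PCA) [2] to whitened data, a technique they named L1-uLDA, and proved that it yields the LDA direction for two sufficiently separated and balanced Gaussian classes. They also related the two techniques for more classes, and left non-Gaussian data and unbalanced clusters as open problems.

Outside the Gaussian model, the data distribution need not determine the classes, so some loss with respect to LDA is unavoidable. The present work measures this loss for log-concave classes. This family contains the Gaussian, Laplace and exponential laws and the uniform laws on convex bodies. Each class may have its own shape and covariance matrix. We score a projection by the fraction of its variance that remains within the classes. The *price of missing labels* is the smallest worst-case ratio between the score of an unsupervised method and that of LDA. We prove the following.

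1. For two equiprobable classes, L1-uLDA loses a factor of at most 4, and no method does better. The squared Mahalanobis distance 12 is the exact threshold above which a discriminant direction can be guaranteed.
2. This optimality is lost if the L1-norm is replaced by any L$r$-norm with $1<r<\infty$, and in particular by the kurtosis.
3. For $c$ classes with arbitrary priors, the price of one direction is exactly $c^2$.
4. For $q<c$ directions, the price per direction is $(c/q)^2$ up to universal constants.

The lower bounds hold even if the data distribution is known exactly. The upper bounds concern global optimizers of population criteria, and we make no claim about running time.

Section II states the problem and discusses earlier work. Section III treats two classes and Section IV the general case. Section V gives examples and Section VI concludes. The longer proofs are in the Appendix.

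Vectors and matrices are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. The distance from a point to a finite set $\mathcal N$ is $\mathrm{dist}(\cdot,\mathcal N)$.

## II. Background

### A. Assumptions

The observation $\boldsymbol x\in\mathbb R^p$ has zero mean and belongs to one of $c\ge2$ classes. Class $i$ has prior $\pi_i>0$, mean $\boldsymbol\mu_i$ and covariance matrix $\boldsymbol V_i$. The following is assumed in all our theorems.

*Assumption A1:* Each class has a log-concave density on $\mathbb R^p$.

The within-class, between-class and total scatter matrices are

$$\boldsymbol S_W=\sum_i\pi_i\boldsymbol V_i,\qquad \boldsymbol S_B=\sum_i\pi_i\boldsymbol\mu_i\boldsymbol\mu_i^\intercal,\qquad \boldsymbol V_0=\boldsymbol S_W+\boldsymbol S_B. \tag{1}$$

### B. LDA Formulation

A matrix $\boldsymbol A\in\mathbb R^{p\times q}$ of rank $q$ is scored by the $q$th root of Wilks' ratio,

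$$W(\boldsymbol A)=\left[\frac{\det(\boldsymbol A^\intercal\boldsymbol S_W\boldsymbol A)}{\det(\boldsymbol A^\intercal\boldsymbol V_0\boldsymbol A)}\right]^{1/q}\in(0,1]. \tag{2}$$

The score depends only on the column space of $\boldsymbol A$, and equals 1 exactly when all projected class means coincide. LDA minimizes (2). The minimum $W_q^*$ is the geometric mean of the $q$ smallest eigenvalues of $\boldsymbol V_0^{-1}\boldsymbol S_W$.

For two classes, let $\Delta\boldsymbol\mu=\boldsymbol\mu_2-\boldsymbol\mu_1$, and let $\kappa=\Delta\boldsymbol\mu^\intercal\boldsymbol S_W^{-1}\Delta\boldsymbol\mu>0$ be the squared Mahalanobis distance. The LDA direction is $\boldsymbol a^*\propto\boldsymbol S_W^{-1}\Delta\boldsymbol\mu$, and $W_1^*=1/(1+\pi_1\pi_2\kappa)$.

Let $\theta$ be the angle between $\boldsymbol a$ and $\boldsymbol a^*$ after whitening, so that $\cos\theta$ is the absolute correlation of the two projections. Since $\boldsymbol S_B$ has rank one, $1-W(\boldsymbol a)=(1-W_1^*)\cos^2\theta$. Equivalently,

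$$W(\boldsymbol a)/W_1^*=1+\pi_1\pi_2\,\kappa\sin^2\theta. \tag{3}$$

An *unsupervised method* is any rule, possibly randomized, that receives $c$, $q$ and the distribution of $\boldsymbol x$, and returns a matrix $\hat{\boldsymbol A}$ of rank $q$. Such a rule can draw its own samples, so the definition covers every sample size. The price of missing labels is

$$\rho(c,q)=\inf_{\text{methods}}\ \sup_{\text{models}}\ \frac{\mathrm E\{W(\hat{\boldsymbol A})\}}{W_q^*}, \tag{4}$$

where the supremum runs over all $p\ge q$ and all $c$-class models satisfying A1.

### C. L1-uLDA and Related Techniques

With $y=\boldsymbol a^\intercal\boldsymbol x$, the L1-uLDA criterion is

$$\max_{\boldsymbol a}\ \mathrm E\{|y|\}\quad\text{subject to}\quad\mathrm E\{y^2\}=1. \tag{5}$$

For equiprobable Gaussian classes with a common covariance matrix, the sufficient condition of [1, Eqn. (64)] reads $\kappa>8/(\pi-2)\approx7.01$. Kurtosis-based criteria also recover the LDA direction in Gaussian models [3], [4].

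The closest earlier result in terms of the score (2) is due to Brubaker and Vempala [5]. They cluster Gaussian mixtures in polynomial time when $W(\boldsymbol a)$ is at most of order $(\min_i\pi_i)^3/c^3$, up to a logarithm, throughout a $(c-1)$-dimensional subspace. Kannan, Salmasian and Vempala [6] allow log-concave classes, but measure separation against the largest class standard deviation, which is not affine invariant. Davis, Díaz and Wang [7] study Max-Cut and $k$-means programs on whitened data. They obtain misclassification rates at large separation for classes satisfying a transportation-cost inequality. These works aim at accurate classification, and do not determine (4) or the exact separation at which labels become dispensable.

### D. Log-Concave Distributions

Log-concavity is preserved by linear maps and by independent sums. We use two further results.

First, a log-concave variable $y$ with mean $m$ and variance at most $\sigma^2$ satisfies [8]

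$$\Pr(|y-m|>t\sigma)\le e^{1-t},\qquad t\ge0. \tag{6}$$

Taking $\sigma^2=\mathrm{Var}(y)$ and integrating gives $\mathrm E\{(y-m)^4\}\le24e\,\sigma^4\le(3\sigma)^4$. Hence $\mathrm E\{y^4\}\le(|m|+3\sigma)^4\le100\,(\mathrm E\{y^2\})^2$. By Minkowski's inequality over the coordinates, every log-concave vector satisfies

$$\mathrm E\{\|\boldsymbol z\|^4\}\le100\,(\mathrm E\{\|\boldsymbol z\|^2\})^2. \tag{7}$$

Second, there is a universal constant $L_0\ge1$ such that every log-concave density $f$ on $\mathbb R^d$ with covariance matrix $\boldsymbol V$ obeys

$$\sup f\le L_0^d\,(\det\boldsymbol V)^{-1/2}. \tag{8}$$

This is the slicing theorem of Klartag and Lehec [9], which builds on a bound of Guan, combined with Fradelizi's inequality $\sup f\le e^df(\text{mean})$ [10]. We need (8) only for $q>1$.

## III. Optimality of L1-uLDA for Two Equiprobable Classes

### A. A Limit for Every Unsupervised Method

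*Theorem 1:* Let $p\ge2$ and $0<\kappa\le12$. For every unsupervised method there are two equiprobable log-concave classes in $\mathbb R^p$, translates of each other at squared Mahalanobis distance $\kappa$, for which $\mathrm E\{\cos^2\theta\}\le1/p$.

*Proof:* Let $\boldsymbol x=\boldsymbol u+s\boldsymbol g$, where $\boldsymbol u$ is uniform on $[-1,1]^p$, $\boldsymbol g$ is an independent standard Gaussian vector, and $s^2=1/\kappa-1/12$. In model $j$, for $j=1,\dots,p$, let the label be the sign of $u_j$.

The two classes are log-concave and differ by a translation by the $j$th unit vector $\boldsymbol e_j$. The matrix $\boldsymbol S_W$ is diagonal with $j$th entry $1/12+s^2=1/\kappa$. So the squared distance is $\kappa$ and the LDA direction is $\boldsymbol e_j$.

The distribution of $\boldsymbol x$, and hence that of the output, is the same in all $p$ models. Since $\boldsymbol V_0\propto\boldsymbol I$, the $p$ values of $\cos^2\theta$ add up to one. One of them therefore has expectation at most $1/p$. ∎

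A uniformly random direction also achieves $1/p$. At $\kappa=12$, Eqn. (3) shows that every method loses a factor of at least $4-3/p$ in one of these models.

### B. Theoretical Analysis in the Log-Concave Case

The cube turns out to be the worst case. The reason is the following inequality, proved in Appendix A.

*Lemma 1:* If $y$ is a log-concave random variable and $\mathcal N\subset\mathbb R$ has at most $c$ points, then

$$\mathrm E\{\mathrm{dist}(y,\mathcal N)^2\}\ge\mathrm{Var}(y)/c^2. \tag{9}$$

Equality holds for a uniform variable and the midpoints of $c$ equal cells. Earlier entropy inequalities, combined with Shannon's lower bound, give (9) with an additional factor $2/(\pi e)$ [11] or $e/(2\pi)$ [12]. The use of the uniform law as an unfavorable single cluster goes back at least to Hartigan [13]. The exact constant in (9) is what allows us to match Theorem 1.

*Theorem 2:* For two equiprobable log-concave classes with arbitrary covariance matrices, every global maximizer $\hat{\boldsymbol a}$ of (5) satisfies

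$$W(\hat{\boldsymbol a})\le4W_1^*,\qquad\text{that is,}\qquad\sin^2\theta\le12/\kappa. \tag{10}$$

If $\kappa>12$, it also satisfies

$$1-\cos\theta\le\frac{31}{\sqrt\kappa}\exp\left(-\sqrt{\frac{\kappa-12}{32}}\right). \tag{11}$$

*Proof:* For a projection of unit variance,

$$1-(\mathrm E\{|y|\})^2=\min_{h\ge0}\mathrm E\{\mathrm{dist}(y,\{-h,h\})^2\}.$$

Lemma 1, applied within each class, bounds the right-hand side from below by $W(\boldsymbol a)/4$. Since the priors are equal, the projected class means are $\pm m$ with $m=\sqrt{1-W(\boldsymbol a)}$. The choice $h=m$ bounds the right-hand side from above by $W(\boldsymbol a)$. Hence, in every direction,

$$\tfrac14W(\boldsymbol a)\le1-(\mathrm E\{|y|\})^2\le W(\boldsymbol a). \tag{12}$$

The middle term is no larger at $\hat{\boldsymbol a}$ than at $\boldsymbol a^*$. Together with (3), this proves (10).

Now take $\boldsymbol a=\hat{\boldsymbol a}$. Both projected class variances are at most $\sigma^2=2W(\hat{\boldsymbol a})$. Integrating (6) over the part of each class that crosses the origin gives $\mathrm E\{|y|\}\le m+2\sigma e^{1-m/\sigma}$. Comparison with $\boldsymbol a^*$ gives $\mathrm E\{|y|\}\ge m^*=\sqrt{1-W_1^*}$. Since $\cos\theta=m/m^*$,

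$$1-\cos\theta\le2(\sigma/m^*)\,e^{1-m/\sigma}.$$

By (10), $(\sigma/m^*)^2\le32/\kappa$ and $(m/\sigma)^2\ge(\kappa-12)/32$. As $2e\sqrt{32}<31$, Eqn. (11) follows. ∎

Thus L1-uLDA has a dimension-free correlation with LDA at every separation where any method can guarantee one. It also converges to LDA as the separation grows.

### C. Comparison With Other Norms

For $1<r<\infty$, the L$r$-norm analogue of (5) is

$$\max_{\boldsymbol a}\ \mathrm{sign}(2-r)\,\mathrm E\{|y|^r\}\quad\text{subject to}\quad\mathrm E\{y^2\}=1. \tag{13}$$

By Jensen's inequality, this sign makes two symmetric point clusters optimal. The case $r=4$ is kurtosis minimization, and for $r=2$ the criterion is constant.

*Theorem 3:* Let $1<r<\infty$ and $r\ne2$. There are two equiprobable log-concave classes in $\mathbb R^2$, with equal covariance matrices and $\kappa>12$, for which every global maximizer of (13) has $\theta=90^\circ$.

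The proof, in Appendix B, slightly skews the two halves of a square while keeping their means and covariances. The first-order change of the $r$th moment is proportional to $(r-1)(2-r)$, which singles out the L1-norm.

## IV. The Multiclass Case

*1) Criterion and Main Result:* A *labelling* is any random variable $Q\in\{1,\dots,c\}$ jointly distributed with $\boldsymbol x$. Let $\boldsymbol S_Q$ be the covariance matrix of $\boldsymbol x-\mathrm E\{\boldsymbol x\mid Q\}$, and define

$$D(\boldsymbol A)=\inf_Q\left[\frac{\det(\boldsymbol A^\intercal\boldsymbol S_Q\boldsymbol A)}{\det(\boldsymbol A^\intercal\boldsymbol V_0\boldsymbol A)}\right]^{1/q}. \tag{14}$$

This is the determinant criterion of Friedman and Rubin [14], applied to the projected data. It depends only on the distribution of $\boldsymbol x$. Since $\boldsymbol 0\preceq\boldsymbol S_Q\preceq\boldsymbol V_0$, it is continuous on the compact set $\boldsymbol A^\intercal\boldsymbol V_0\boldsymbol A=\boldsymbol I$ and has a minimizer. For a single projection of unit variance,

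$$D(\boldsymbol a)=\inf_{|\mathcal N|\le c}\mathrm E\{\mathrm{dist}(y,\mathcal N)^2\}. \tag{15}$$

L1-uLDA is the special case in which $\mathcal N$ is restricted to the form $\{-h,h\}$.

*Theorem 4:* For log-concave classes with arbitrary priors and covariance matrices,

$$\rho(c,1)=c^2\qquad\text{and}\qquad\lfloor c/q\rfloor^2\le\rho(c,q)\le K\,(c/q)^2\quad(1\le q<c),$$

where $K$ is a universal constant. Every global minimizer of (14) achieves the upper bounds. The lower bounds hold already for equiprobable classes, which for $q=1$ can be taken to be translates of one another.

*2) Proof of the Lower Bounds:* Write $c=c_1+\dots+c_q$ with integers $c_b\ge\lfloor c/q\rfloor$, and divide $p=qn$ coordinates into $q$ blocks of size $n$. To generate $\boldsymbol u$, choose block $b$ with probability $c_b/c$, fill it with a uniform point of $[-1,1]^n$, and set the other blocks to zero. Let $\boldsymbol x=\boldsymbol u+s\boldsymbol g$, with $\boldsymbol g$ as before and $s>0$.

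Each choice $\boldsymbol j=(j_1,\dots,j_q)$ of one coordinate per block defines a model. Its label records the chosen block $b$, and which of $c_b$ equal subintervals of $[-1,1]$ contains $u_{j_b}$. The $c$ classes are equiprobable and log-concave, and for $q=1$ they are translates. The distribution of $\boldsymbol x$ does not depend on $\boldsymbol j$.

The matrix $\boldsymbol V_0$ is diagonal, with entries $c_b/(3c)+s^2$ in block $b$. The matrix $\boldsymbol S_B$ is diagonal, with entries $(1-c_b^{-2})\,c_b/(3c)$ at the coordinates $j_b$ and zeros elsewhere. Hence $W_q^*$ depends on neither $n$ nor $\boldsymbol j$, and

$$\lim_{s\to0}W_q^*=\prod_bc_b^{-2/q}\le\lfloor c/q\rfloor^{-2}.$$

Whiten the data by rescaling the coordinates. Then $\boldsymbol S_B\preceq\boldsymbol P_{\boldsymbol j}$, the projector onto the $q$ chosen coordinates. If $\boldsymbol A$ has orthonormal columns,

$$W(\boldsymbol A)\ge\det(\boldsymbol I-\boldsymbol A^\intercal\boldsymbol S_B\boldsymbol A)\ge1-\mathrm{tr}(\boldsymbol A^\intercal\boldsymbol P_{\boldsymbol j}\boldsymbol A).$$

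The average of $\boldsymbol P_{\boldsymbol j}$ over $\boldsymbol j$ is $\boldsymbol I/n$. Every method therefore has $\mathrm E\{W(\hat{\boldsymbol A})\}\ge1-q/n$ in some model. Letting $n\to\infty$ and $s\to0$ proves the lower bounds. ∎

*3) Proof of the Upper Bounds:* The true class is one of the labellings, so $D(\boldsymbol A)\le W(\boldsymbol A)$. For $q=1$, Eqn. (15) and Lemma 1, applied within each class, give $W(\boldsymbol a)\le c^2D(\boldsymbol a)$. A minimizer of $D$ therefore satisfies

$$W(\hat{\boldsymbol a})\le c^2D(\hat{\boldsymbol a})\le c^2D(\boldsymbol a^*)\le c^2W_1^*.$$

For $q>1$ we must show that the factor $c^2$ cannot be lost in many directions at once. The difficulty is that different classes may be elongated in different directions and still share the same cluster centers. The next lemma, proved in Appendix C, shows that such sharing gains only a constant factor.

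*Lemma 2:* There is a universal constant $\gamma>0$ with the following property. Let $\boldsymbol z\in\mathbb R^k$ follow a finite mixture of log-concave densities whose within-class scatter matrix is $\boldsymbol I$. If $c\ge k$ and $\mathcal N\subset\mathbb R^k$ has at most $c$ points, then

$$\mathrm E\{\mathrm{dist}(\boldsymbol z,\mathcal N)^2\}\ge\gamma\,k^3/c^2. \tag{16}$$

Fix $Q$ and $\boldsymbol A$. After a change of basis in the column space, $\boldsymbol A^\intercal\boldsymbol S_W\boldsymbol A=\boldsymbol I$ and $\boldsymbol A^\intercal\boldsymbol S_Q\boldsymbol A=\mathrm{diag}(w_1,\dots,w_q)$ with $w_1\le\dots\le w_q$. Let $\boldsymbol z$ consist of the first $k$ entries of $\boldsymbol A^\intercal\boldsymbol x$. Since $\mathrm E\{\boldsymbol z\mid Q\}$ takes at most $c$ values, Lemma 2 gives

$$k\,w_k\ge w_1+\dots+w_k=\mathrm E\{\|\boldsymbol z-\mathrm E\{\boldsymbol z\mid Q\}\|^2\}\ge\gamma k^3/c^2.$$

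So $w_k\ge\gamma(k/c)^2$ for every $k\le q$. Multiplying these bounds and using $q!\ge(q/e)^q$, we obtain

$$\gamma e^{-2}(q/c)^2\,W(\boldsymbol A)\le D(\boldsymbol A)\le W(\boldsymbol A). \tag{17}$$

As in the case $q=1$, a minimizer of $D$ achieves the claimed bound, with $K=e^2/\gamma$. ∎

## V. Numerical Examples

The values below are computed in closed form.

*1) Unbalanced Clusters:* For $c=2$, write $\mathcal N=\{t-h,t+h\}$ in (15) and optimize over $h$. Minimizing $D$ then becomes L1-uLDA with an offset:

$$\max_{\boldsymbol a,\,t}\ (\mathrm E\{|y-t|\})^2-t^2\quad\text{subject to}\quad\mathrm E\{y^2\}=1. \tag{18}$$

By Theorem 4 and Eqn. (3), its solutions satisfy $\sin^2\theta\le3/(\pi_1\pi_2\kappa)$ for all priors. The sufficient condition of [1], in contrast, requires $\min(\pi_1,\pi_2)>0.1986$. In the Gaussian experiment of [1, Sec. V-A5] with $\kappa=196$ and $\pi_1=0.2$, the LDA direction is not the global maximizer of (5). Criterion (18) guarantees $\theta<19^\circ$ in that setting, for any log-concave class shapes.

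*2) Comparison With Kurtosis:* Let $x_1=\pm(\sqrt J+\eta-1)$, where the equiprobable sign is the class, $\eta$ is standard exponential and $J=7.5$. Let $x_2$ be an independent centered uniform variable. Then $\kappa=4J=30$, and the kurtosis of $x_1$ is

$$(J^2+6J+8\sqrt J+9)/(1+J)^2\approx1.829.$$

A projection at angle $\theta$ has kurtosis approximately $3-1.171\cos^4\theta-1.2\sin^4\theta$, which is smallest at $\theta=90^\circ$. Kurtosis minimization thus fails completely at 2.5 times the threshold value of $\kappa$. For L1-uLDA, Theorem 2 guarantees $\cos^2\theta\ge0.6$.

*3) Need for a Shape Assumption:* In the proof of Theorem 1, take $\boldsymbol u$ uniform on the vertices of the cube and any $s>0$. The $p$ models remain indistinguishable, but now $\kappa=4/s^2$ is arbitrarily large. If A1 is simply dropped, the price is therefore infinite.

## VI. Conclusion

For log-concave classes, the worst-case price of performing LDA without labels is exactly $c^2$ for one direction, and of order $(c/q)^2$ per direction for $q$ directions. For two equiprobable classes, no unsupervised method improves on the worst-case factor or the separation threshold of L1-PCA of whitened data.

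Three questions remain open. We have not determined the exact price for $q>1$, where our lower bound uses unequal covariance matrices and our constant $K$ is large. The exact threshold for prescribed unequal priors is not known. Finally, we do not know which of these guarantees can be reached in polynomial time.

## Appendix

### A. Proof of Lemma 1

*Step 1: A variance bound.* We claim that a log-concave density $f$ on a bounded interval $[a,b]$, with mean $m$ and variance $v$, satisfies

$$3v\le(m-a)(b-m). \tag{19}$$

Rescale the interval to $[-1,1]$. The density $g\propto e^{\lambda t}$ on this interval has mean $\ell(\lambda)=\coth\lambda-1/\lambda$ and variance $\ell'(\lambda)$. Choose $\lambda$ such that $\ell(\lambda)=m$.

We compare $f$ and $g$ by the classical crossing argument [15]. By log-concavity, $\{f\ge g\}$ is an interval, with endpoints $t_1$ and $t_2$ say. Thus $\int(t-t_1)(t-t_2)(f-g)\,dt\le0$. As $f$ and $g$ have the same mass and mean, $v\le\ell'(\lambda)$.

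If $\lambda=0$, then $\ell'=1/3$ and (19) follows. Otherwise, differentiation gives $1-\ell^2=\ell'+2\ell/\lambda$. The expansion $\ell(\lambda)=\sum_{n\ge1}2\lambda/(\lambda^2+n^2\pi^2)$ shows, term by term, that $\ell'\le\ell/\lambda$. Hence $3\ell'\le1-m^2$, which proves (19).

*Step 2: Subadditivity.* Now let $f$ be the density of $y$. It is positive and continuous in the interior of its support. For $a<b$ in that interior, put

$$M=\int_a^bf\,dt,\qquad m=\frac1M\int_a^btf\,dt,\qquad S=\int_a^b(t-m)^2f\,dt,$$

and $\Phi(a,b)=S^{1/3}$. We have

$$\partial_bS=f(b)(b-m)^2,\qquad\partial_aS=-f(a)(m-a)^2,\qquad\partial_am=\frac{f(a)(m-a)}{M}.$$

Therefore $\partial_b\Phi=\frac13f(b)R^{2/3}$ with $R=(b-m)^3/S$. Moreover,

$$\partial_a\log R=f(a)(m-a)\left[\frac{m-a}{S}-\frac{3}{M(b-m)}\right]\ge0,$$

by (19) applied to the density $f/M$ on $[a,b]$. So $\partial_b\Phi(a,b)$ is nondecreasing in $a$. For $a<t<b$, it follows that

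$$\Phi(a,b)-\Phi(a,t)=\int_t^b\partial_s\Phi(a,s)\,ds\le\int_t^b\partial_s\Phi(t,s)\,ds=\Phi(t,b). \tag{20}$$

By continuity, (20) extends to the endpoints of the support, finite or not.

*Step 3: Conclusion.* The nearest-point rule for $\mathcal N$ divides the support into at most $c$ intervals. Let $S_j$ be the value of $S$ on the $j$th interval. The mean minimizes the squared error on each interval, so $\mathrm E\{\mathrm{dist}(y,\mathcal N)^2\}\ge\sum_jS_j$. By (20) and Hölder's inequality,

$$\mathrm{Var}(y)^{1/3}\le\sum_jS_j^{1/3}\le c^{2/3}\Big(\sum_jS_j\Big)^{1/3}.$$

Cubing proves (9). ∎

### B. Proof of Theorem 3

Let $t_\lambda$ have density proportional to $e^{\lambda t}$ on $[0,1]$, and let $\xi_\lambda$ be its standardized version. For $0<m<1$, put

$$x_1=\pm\big(m+\sqrt{1-m^2}\,\xi_\lambda\big),$$

where the equiprobable sign is the class. Let $x_2$ be independent and uniform on $[-\sqrt3,\sqrt3]$. The classes are log-concave with equal covariance matrices. Also $\boldsymbol V_0=\boldsymbol I$, the LDA direction is $\boldsymbol e_1$, and $\kappa=4m^2/(1-m^2)$.

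Write $s_r=\mathrm{sign}(2-r)$, $y=x_1\cos\varphi+x_2\sin\varphi$ and $F(\varphi)=s_r\mathrm E\{|y|^r\}$.

*Step 1: The square.* At $(m,\lambda)=(\sqrt3/2,0)$, we have $\kappa=12$ and $\boldsymbol x$ is uniform on a square. Direct integration gives

$$F_0(\varphi)=\frac{s_r\,3^{r/2}}{2(r+1)}\int_{-1}^1(1+v\sin2\varphi)^{r/2}\,dv.$$

The function $s_rt^{r/2}$ has negative second derivative for $t>0$. Hence $F_0$ is maximal exactly on the coordinate axes, and $F_0''<0$ there.

*Step 2: The maximizers stay on the axes.* Let $(m,\lambda)\to(\sqrt3/2,0)$. The density of $\boldsymbol x$ stays bounded, has uniformly bounded support, and converges almost everywhere. It therefore converges in $L^s$ for every finite $s\ge1$. With $\dot y=\partial y/\partial\varphi$,

$$F''(\varphi)=s_r\,\mathrm E\{r(r-1)|y|^{r-2}\dot y^2-r|y|^r\}.$$

Since $r>1$, the function $|y|^{r-2}$ is locally in $L^{s'}$ for some $s'>1$, uniformly in $\varphi$. Hölder's inequality then shows that $F\to F_0$ and $F''\to F_0''$ uniformly.

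For nearby parameters, the maximizers of $F$ thus lie in fixed neighborhoods of the axes on which $F$ is strictly concave. The axes are stationary points because $F$ is even and $\pi$-periodic. So every maximizer lies on an axis.

*Step 3: The wrong axis wins.* The value $F(\pi/2)=F_0(0)$ does not depend on the parameters. The variable $t_\lambda$ has density $1+\lambda(t-\frac12)+O(\lambda^2)$, mean $\frac12+\frac\lambda{12}+O(\lambda^2)$ and variance $\frac1{12}+O(\lambda^2)$. At $m=\sqrt3/2$, this gives $|x_1|=\sqrt3\,|t_\lambda-\lambda/12|+O(\lambda^2)$. Consequently,

$$\frac{\partial F(0)}{\partial\lambda}\bigg|_{\lambda=0}=s_r3^{r/2}\int_0^1\Big[t^r\big(t-\tfrac12\big)-\tfrac r{12}t^{r-1}\Big]dt=\frac{3^{r/2}(r-1)\,|2-r|}{12(r+1)(r+2)}>0.$$

A small $\lambda<0$ therefore yields $F(0)<F(\pi/2)$. This strict inequality survives a small increase of $m$, which makes $\kappa>12$. By Step 2, the only maximizers are then $\pm\boldsymbol e_2$. ∎

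### C. Proof of Lemma 2

We first treat a single class, assuming that the directions of the centers are well spread. We then find one linear map that produces this situation for all classes at once.

*Lemma 3:* Let the nonzero vectors $\boldsymbol u_1,\dots,\boldsymbol u_c\in\mathbb R^k$ satisfy

$$\sum_j\frac{\boldsymbol u_j\boldsymbol u_j^\intercal}{\|\boldsymbol u_j\|^2}\preceq h\boldsymbol I \tag{21}$$

for some $h\ge1$. Let $\boldsymbol z$ have a log-concave density and a covariance matrix of trace $\tau$. Then

$$G:=\mathrm E\{\mathrm{dist}(\boldsymbol z,\{\boldsymbol u_j\})^2\}\ge\gamma_0\,\tau/h^2,$$

where $\gamma_0>0$ is universal.

*Proof:* Rotate the coordinates so that the covariance matrix is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_k$. Set $\lambda_l=0$ for $l>k$. Let $d$ be the least integer with $\lambda_1+\dots+\lambda_d\ge\tau/2$. Then also $\sum_{l\ge d}\lambda_l\ge\tau/2$.

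*Step 1: Small balls have little mass.* We derive from (8) an estimate of the kind studied by Paouris [16]. Group the coordinates by their residue $b\in\{1,\dots,d\}$ modulo $d$. The total variance of group $b$ is

$$\tau_b\ge\sum_{n\ge1}\lambda_{nd}\ge\frac1d\sum_{l\ge d}\lambda_l\ge\frac\tau{2d}.$$

Given signs $\varepsilon_l$, define $\boldsymbol T:\mathbb R^k\to\mathbb R^d$ by $(\boldsymbol T\boldsymbol v)_b=\sum_{l\equiv b}\varepsilon_lv_l$. The vector $\boldsymbol T\boldsymbol z$ is log-concave with covariance matrix $\mathrm{diag}(\tau_b)$. By (8), its density is at most $L_0^d(2d/\tau)^{d/2}$.

For independent random signs, $\mathrm E\{\|\boldsymbol T\boldsymbol v\|^2\}=\|\boldsymbol v\|^2$. Hence $\|\boldsymbol T\boldsymbol v\|\le\sqrt2\|\boldsymbol v\|$ with probability at least $1/2$. A ball of radius $\sqrt2\,\delta$ in $\mathbb R^d$ has volume at most $(4\pi e\delta^2/d)^{d/2}$. Since $8\pi e<81$, we obtain for every $\boldsymbol u$ and $\delta>0$

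$$\Pr(\|\boldsymbol z-\boldsymbol u\|\le\delta)\le2\Pr\big(\|\boldsymbol T(\boldsymbol z-\boldsymbol u)\|\le\sqrt2\,\delta\big)\le2\left(\frac{9L_0\delta}{\sqrt\tau}\right)^d. \tag{22}$$

*Step 2: Few balls cover a constant mass.* Let $\boldsymbol P$ be the orthogonal projector onto the span of $\boldsymbol e_1,\dots,\boldsymbol e_d$ and $\mathrm E\{\boldsymbol z\}$. Its rank is at most $2d$. With $R^2=\mathrm E\{\|\boldsymbol z\|^2\}$,

$$\mathrm E\{\|\boldsymbol P\boldsymbol z\|^2\}\ge\|\mathrm E\{\boldsymbol z\}\|^2+\tau/2\ge R^2/2.$$

By (7) and the Paley–Zygmund inequality, $\|\boldsymbol P\boldsymbol z\|\ge R/2$ with probability at least $1/400$. Put $\delta=40\sqrt G$. By Markov's inequality, the conditions

$$\|\boldsymbol P\boldsymbol z\|\ge R/2,\qquad\|\boldsymbol z\|\le40R,\qquad\mathrm{dist}(\boldsymbol z,\{\boldsymbol u_j\})\le\delta$$

hold together with probability at least $1/400-2/1600=1/800$.

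Let $\eta=9L_0\delta/\sqrt\tau$, and suppose first that $\eta\le1/2$. Then $\delta\le R/4$. Under the three conditions, the center nearest to $\boldsymbol z$ has $\|\boldsymbol P\boldsymbol u_j\|\ge R/4$ and $\|\boldsymbol u_j\|\le41R$. So $\|\boldsymbol P\boldsymbol u_j\|/\|\boldsymbol u_j\|\ge1/164$.

By (21), $\sum_j\|\boldsymbol P\boldsymbol u_j\|^2/\|\boldsymbol u_j\|^2\le2dh$. At most $2\cdot164^2\,dh$ centers can therefore have such a ratio. Applying (22) to each of them gives

$$\frac1{800}\le4\cdot164^2\,h\,d\,\eta^d\le4\cdot164^2\,h\,\eta,$$

because $d\eta^{d-1}\le1$. Thus $h\eta$ is bounded below by a universal positive constant. The same is true if $\eta>1/2$, since $h\ge1$. As $\eta=360L_0\sqrt{G/\tau}$, Lemma 3 follows. ∎

We now prove Lemma 2. By adding points and by continuity, we may assume that $\mathcal N=\{\boldsymbol\nu_1,\dots,\boldsymbol\nu_c\}$ and that any $k$ of these vectors are linearly independent. We use a regularized form of Tyler's scatter equation [17], [18], whose unregularized form is also known as Forster's transform [19]. On positive definite matrices, define

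$$\Psi(\boldsymbol M)=\mathrm{tr}\,\boldsymbol M-\log\det\boldsymbol M+\frac k{2c}\sum_j\log(\boldsymbol\nu_j^\intercal\boldsymbol M\boldsymbol\nu_j).$$

By Hadamard's inequality, the sum of any $k$ of the terms $\log(\boldsymbol\nu_j^\intercal\boldsymbol M\boldsymbol\nu_j)$ is at least $\log\det\boldsymbol M-C$, with $C$ independent of $\boldsymbol M$. Averaging over all subsets of size $k$ gives

$$\Psi(\boldsymbol M)\ge\mathrm{tr}\,\boldsymbol M-\tfrac12\log\det\boldsymbol M-C/2.$$

This bound diverges when an eigenvalue of $\boldsymbol M$ tends to zero or infinity, so $\Psi$ has a minimizer $\boldsymbol M$. Put $\boldsymbol u_j=\boldsymbol M^{1/2}\boldsymbol\nu_j$. Multiplying the equation $\nabla\Psi=\boldsymbol 0$ by $\boldsymbol M^{1/2}$ on the left and on the right yields

$$\boldsymbol M+\frac k{2c}\sum_j\frac{\boldsymbol u_j\boldsymbol u_j^\intercal}{\|\boldsymbol u_j\|^2}=\boldsymbol I. \tag{23}$$

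It follows that $\boldsymbol M\preceq\boldsymbol I$, that $\mathrm{tr}\,\boldsymbol M=k/2$, and that (21) holds with $h=2c/k$. Apply Lemma 3 to each class of $\boldsymbol M^{1/2}\boldsymbol z$. Since the class covariance matrices of $\boldsymbol z$ satisfy $\sum_i\pi_i\boldsymbol V_i=\boldsymbol I$,

$$\mathrm E\{\mathrm{dist}(\boldsymbol z,\mathcal N)^2\}\ge\mathrm E\{\mathrm{dist}(\boldsymbol M^{1/2}\boldsymbol z,\{\boldsymbol u_j\})^2\}\ge\frac{\gamma_0k^2}{4c^2}\sum_i\pi_i\,\mathrm{tr}(\boldsymbol M\boldsymbol V_i)=\frac{\gamma_0k^3}{8c^2}.$$

This is (16) with $\gamma=\gamma_0/8$. ∎
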